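\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}

\title{\huge \bf Optimal computation of sum-interval functions and a log-rank theorem for symmetric Boolean functions in tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tree networks in which every node must learn a symmetric Boolean function of the measurements with zero error. Strategies are deterministic, block computation is allowed, and the cost of a link is the worst-case number of bits it carries per instance. Kowshik and Kumar found the optimal cost for sum-threshold functions. They estimated it to within one bit for sum-interval functions whose interval lies in the lower half of the range. Starting with two nodes, we determine the exact cost of every sum-interval function, and of every function that is constant on an interval containing more than half of the possible sums. The cost is $L=\log_2 N$, where $N$ is the sum of the ranks of two Hankel matrices, and we evaluate $N$ explicitly. For some intervals no single-round strategy is optimal, but three messages always suffice.

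We then show that, for these functions and on any tree, one strategy attains the two node optimum on all links simultaneously.

For an arbitrary nonconstant symmetric Boolean function, the quantity $L$ of each link remains a lower bound, and we give one strategy which costs at most $32L^3$ on every link. In particular, the log-rank conjecture holds for Boolean Hankel and Toeplitz matrices. The exponent $3$ cannot be replaced by any number below $2$.
\end{abstract}

\section{INTRODUCTION}
A sensor network is often deployed to answer one question about its measurements again and again. A typical question is whether the number of active sensors lies in a permitted range. Since communication is expensive, intermediate nodes should combine what they hear and pass on only what the question requires. We would like to know how many bits each link must then carry.

We work in the model of Kowshik and Kumar \cite{KK}. The network is a tree with noiseless links. Node $i$ measures an integer $X_i\in\{0,\ldots,m_i\}$, where $m_i\geq1$, and we put $n=\sum_i m_i$. All nodes must learn $f(\sum_iX_i)$ for a given nonconstant function $f:\{0,\ldots,n\}\to\{0,1\}$. When every $m_i$ equals $1$, these are the symmetric Boolean functions of $n$ variables. The nodes process $B$ instances together by a deterministic interactive strategy, no errors are permitted, and bits are counted in the worst case. The \textit{weight} of a set of nodes is the sum of their $m_i$, and $m_e$ denotes the weight of the lighter side of an edge $e$.

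The main theorem of \cite{KK} concerns the function which tests whether the sum is at least $\theta$. It shows that the optimal number of bits per instance on edge $e$ is
\begin{equation}\label{eq_old}
\log_2\min\{2m_e+2,\ 2\theta+1,\ 2(n-\theta+1)+1\},
\end{equation}
and that one strategy attains this on all edges. For the function which tests whether the sum lies in $[a,b]$, only the case $b\le n/2$ is treated there, with a gap of up to one bit. In this paper we extend the exact result to all intervals, and we obtain polynomially matching bounds for all symmetric functions.

Section \ref{sec_two} deals with two nodes. We replace the fooling sets of \cite{KK} by a sum of two matrix ranks, denoted $N_f(m)$. Suppose that $f$ is the indicator of $[a,b]$, and let $u=a$, $v=b-a+1$ and $w=n-b$. We prove that for $m\le n/2$,
\begin{equation}\label{eq_new}
N_f(m)=\min\Big\{2m+2,\ \ 2\big(n+1-\max(u,v,w)\big)+1,\ \ 2+u+w+\min_{J\in\{1,2,\ldots\}}\big(|Jv-u|+|Jv-w|\big)\Big\},
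\end{equation}
and that $\log_2N_f(m)$ is the exact complexity when the lighter node has weight $m$. For $[a,b]=[\theta,n]$ this gives (\ref{eq_old}). The third term has no counterpart for thresholds. It is attained by a three-message protocol, and in general a single round cannot attain it. We also solve exactly every function that is constant on more than $(n+1)/2$ consecutive sums. For general $f$, we show that small rank forces $f$ to be a sum of functions with short periods, except near the ends of its range. This yields a protocol whose cost is cubic in the lower bound. We give examples whose complexity is nearly quadratic in that bound.

Section \ref{sec_trees} carries these protocols over to trees. For the two classes that we solve exactly, the rates $\log_2N_f(m_e)$ are achieved on all edges at once (Theorem \ref{thm_tree_exact}). For every $f$, the rates $32(\log_2N_f(m_e))^3$ are achieved on all edges at once. If $f$ changes value $k\geq2$ times, so are the rates $\log_2N_f(m_e)+\log_2k$ (Theorem \ref{thm_tree_general}).

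\section{RELATED WORK}
Zero-error block computation in sensor networks was formulated by Giridhar and Kumar \cite{GK}. The work closest to ours is \cite{KK} and its longer version \cite{KK2}. We take from it the model, the reduction of an edge to a two node problem, and the scheme in which equivalent inputs are merged on the way up the tree. That work builds on the solution of the AND function by Ahlswede and Cai \cite{AC}.

The rank lower bound is due to Mehlhorn and Schmidt \cite{MS}. For its use on blocks of instances see \cite{AC} and the survey \cite{Tamm}. Our coding lemma is a multi-message form of the Kraft inequality argument of \cite{AC,KK}. The rank profile of Hankel matrices and its connection with linear recurrences are classical \cite{HR}. Thus Lemmas \ref{lem_hankel}--\ref{lem_code} are known tools, which we prove for completeness. Arpe, Jakoby and Li\'skiewicz \cite{AJL} studied the single-instance one-way complexity of symmetric functions through their Hankel matrices, including gaps between one-way and two-way communication.

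The log-rank conjecture of Lov\'asz and Saks \cite{LS} asserts that a Boolean matrix of real rank $\rho$ has communication complexity polynomial in $\log\rho$. For general matrices, bounds of $O(\sqrt\rho\log\rho)$ and $O(\sqrt\rho)$ were obtained in \cite{Lovett} and \cite{ST}. Structured classes studied earlier include symmetric XOR functions \cite{ZS} and AND functions \cite{KLMY}. We are not aware of an earlier polylogarithmic bound for Hankel matrices. Our proof adapts the decision tree algorithm of Midrij\=anis \cite{Mid} to questions about residues, and uses an inequality of Nisan and Szegedy \cite{NS}.

Our examples of slack in the rank bound come from known matrices. The first is a circulant whose fooling set exceeds its rank; see for instance \cite{PS}. The second embeds the separation of Balodis et al.\ \cite{BBGJK} in a symmetric function, and passes to blocks by the fractional cover argument of \cite{KKN}.

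\section{The two node problem}\label{sec_two}
Nodes $1$ and $2$ hold $X_1\in[0,m_1]$ and $X_2\in[0,m_2]$, where $1\le m_1\le m_2$ and $n=m_1+m_2$. Throughout, intervals consist of integers, logarithms are to base $2$, and ranks are over the reals. In a strategy $S_B$ for block length $B$, the bits exchanged so far determine whether the exchange is over and, if it is not, who sends the next bit. At the end, each node must recover all $B$ values of $f(X_1+X_2)$ from these bits and its own block. We write $C(f,S_B,B)$ for the worst-case number of bits, and
\[
C(f)=\lim_{B\to\infty}\ \min_{S_B}\frac{C(f,S_B,B)}{B}.
\]
The limit exists by subadditivity. A \textit{single-round} strategy consists of one message and one reply.

\subsection{Ranks and transcripts}
For a real function $g$ on $[0,n]$ and $0\le m\le n$, let $H_m(g)$ be the Hankel matrix with entries $g(x+y)$, with rows $x\in[0,m]$ and columns $y\in[0,n-m]$.

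\begin{definition}[rank count]
Let $r_1=\rank H_{\lfloor n/2\rfloor}(f)$ and $r_0=\rank H_{\lfloor n/2\rfloor}(1-f)$. For $m\le n/2$, put
\[
N_f(m)=\min(m+1,r_0)+\min(m+1,r_1).
\]
\end{definition}
Since $f$ is nonconstant, $r_0,r_1\geq1$. The two matrices add up to a matrix of rank one, so $|r_0-r_1|\le1$.

\begin{lemma}\label{lem_hankel}
For $m\le n/2$, we have $\rank H_m(g)=\min(m+1,\rank H_{\lfloor n/2\rfloor}(g))$. In particular, $N_f(m)=\rank H_m(f)+\rank H_m(1-f)$.
\end{lemma}
\textbf{Proof:} Let $\rho(m)=\rank H_m(g)$, and regard left null vectors as polynomials $c(z)=\sum_xc_xz^x$. If $m<n$ and $c(z)$ is a null vector of $H_m(g)$, then $c(z)$ and $zc(z)$ are null vectors of $H_{m+1}(g)$. Taking $c$ of largest degree shows that a nonzero null space gains at least one dimension. Hence $\rho(m+1)\le\rho(m)$ whenever $H_m(g)$ has dependent rows.

Let $1\le m\le n/2$. By transposition, $\rho(m-1)\le\rho(m)$ if $H_m(g)$ has dependent columns. If its columns are independent, then $\rho(m)=n-m+1>\rho(m-1)$. So $\rho$ is nondecreasing up to $n/2$. In this range it therefore equals $m+1$ until the first index $m_0$ with dependent rows, if there is one, and equals $m_0$ from there on. $\Box$

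\begin{lemma}[Rank bound]\label{lem_rank}
Every strategy satisfies $C(f,S_B,B)\geq B\log N_f(m_1)$.
\end{lemma}
\textbf{Proof:} The pairs of blocks which produce a given bit string form a rectangle \cite{KN}. The function block is constant along each row of this rectangle because node $1$ decodes it, and along each column because node $2$ does. It is thus constant on the rectangle.

For $z\in\{0,1\}^B$, the indicator matrix of the inputs with function block $z$ is a Kronecker product. Its $j$th factor is $H_{m_1}(f)$ if $z_j=1$, and $H_{m_1}(1-f)$ otherwise. The number of rectangles with function block $z$ is at least the rank of this matrix, which is the product of the ranks of the factors. Summing over $z$ gives at least $N_f(m_1)^B$ strings. They form a prefix-free set, so one of them has length at least $B\log N_f(m_1)$. $\Box$

For achievability we describe how to treat one instance, and then code over the block. We set this up for any tree. A \textit{protocol} is a fixed finite sequence of transmissions between neighbours, after which every node knows the function value. Each transmission is one symbol, which depends on the measurement of the sender and on the symbols it has received. The \textit{transcript} of an edge is the sequence of symbols sent on it.

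\begin{lemma}[Coding]\label{lem_code}
Suppose that a protocol sends $t_e\geq2$ symbols on each edge $e$ and has at most $N_e$ possible transcripts there. Suppose also that the last symbol on each edge has at most two possible values, given the earlier symbols on that edge. Then for every $B$ there is a strategy which uses at most $\lceil B\log N_e\rceil+t_e-2$ bits on each edge $e$.
\end{lemma}
\textbf{Proof:} Fix $e$, and let $\nu(\pi)$ be the number of possible transcripts on $e$ that begin with $\pi$. Then $\sum_\sigma\nu(\pi\sigma)=\nu(\pi)$ for every proper prefix $\pi$. Run the $B$ instances in parallel. Before a transmission on $e$, both endpoints know the current prefixes $\pi_1,\ldots,\pi_B$. Encode the next symbols $\sigma_1,\ldots,\sigma_B$ by a word of length
\[
\Big\lceil\sum_{j=1}^B\log\frac{\nu(\pi_j)}{\nu(\pi_j\sigma_j)}\Big\rceil.
\]
These lengths satisfy the Kraft inequality, so a prefix-free code exists. Without the ceilings, the $t_e$ lengths telescope to at most $B\log N_e$. In the last transmission every ratio is $1$ or $2$, so no rounding occurs. The total is therefore an integer smaller than $B\log N_e+t_e-1$. $\Box$

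We will use two protocols from \cite{KK}. In the \textit{plain protocol}, node $1$ sends $X_1$ and node $2$ returns the function value. It has at most $2m_1+2$ transcripts. In the \textit{separation protocol}, node $1$ only identifies its row of $H_{m_1}(f)$, without distinguishing equal rows, and node $2$ again returns the value. Each distinct row contributes two transcripts, or one if it is constant.

\subsection{Complexity of functions with a dominant run}
\begin{definition}[dominant run]
A run of $f$ is a maximal interval on which $f$ is constant. Let $\lambda$ be the number of points in a longest run, and let $\mu=n+1-\lambda$. This run is dominant if $\lambda>\mu$.
\end{definition}
No condition is placed on the other runs.

\begin{theorem}\label{thm_run}
If $f$ has a dominant run, then $N_f(m)=\min(2m+2,2\mu+1)$ for $m\le n/2$. The separation protocol has at most $N_f(m_1)$ transcripts, and $C(f)=\log N_f(m_1)$.
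\end{theorem}
\textbf{Proof of achievability:} Let the run be $[p,n-p']$, so that $p+p'=\mu$. There are never more than $2m_1+2$ transcripts, which settles the case $m_1<\mu$. If $m_1\geq\mu$, the rows $x\in[p,m_1-p']$ are equal and constant, and $\mu$ other rows remain. This gives at most $2\mu+1$ transcripts. Lemma \ref{lem_code} now applies.

\noindent\textbf{Proof of lower bound:} By Lemma \ref{lem_rank} it is enough to evaluate $N_f$. We may assume that $f=0$ on the run. Note that $\mu\le n/2$. In $H_\mu(f)$, both row $p$ and column $p$ vanish. A row $x<p$ has its last $1$ in column $p-1-x$, to the left of column $p$. A row $x>p$ has its first $1$ in column $n-p'+1-x$, to the right of column $p$. These $\mu$ rows form two triangular blocks on disjoint sets of columns. So the rank is $\mu$, and $r_1=\mu$ by Lemma \ref{lem_hankel}.

Row $p$ of $H_\mu(1-f)$ is the all-ones vector, so the row space of $H_\mu(1-f)$ contains that of $H_\mu(f)$. The containment is strict, because $H_\mu(f)$ has a zero column. Hence $r_0\geq\mu+1$, and equality holds since $r_0\le r_1+1$. $\Box$

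\subsection{Complexity of sum-interval functions}
\begin{definition}[sum-interval functions]
For $0\le a\le b\le n$ with $[a,b]\neq[0,n]$, let $\Pi_{[a,b]}$ be the indicator of $[a,b]$. We associate with it the numbers $u=a$, $v=b-a+1$, $w=n-b$, and
\[
\psi(t)=\max(u,t)+\max(w,t)-t,\qquad R=1+\min_{J\in\{1,2,\ldots\}}\psi(Jv).
\]
\end{definition}
Here $u+v+w=n+1$ and $\lambda=\max(u,v,w)$. Since $\psi(t)\geq\max(u,w,t)$, we have $R>\lambda$. The third term in (\ref{eq_new}) equals $2R$.

\begin{theorem}\label{thm_interval}
For $f=\Pi_{[a,b]}$ we have
\[
N_f(m_1)=\min(2m_1+2,\ 2\mu+1,\ 2R).
\]
For every $B$, a strategy with at most three messages uses at most $\lceil B\log N_f(m_1)\rceil+1$ bits. Consequently $C(f)=\log N_f(m_1)$.
\end{theorem}
If $\lambda>\mu$, then $2R>2\mu+1$ and the result follows from Theorem \ref{thm_run}. We therefore assume that $\lambda\le(n+1)/2$. Then $2\mu+1\geq n+2\geq2m_1+2$, so the claimed value is $2\min(m_1+1,R)$.

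\noindent\textbf{Proof of achievability:} If $m_1<R$, we use the plain protocol. Suppose that $m_1,m_2\geq R$, and fix $J\geq1$ with $R=1+\psi(Jv)$.

We first pad the problem. Node $1$ adds $\max(Jv-u,0)$ to its measurement, and the interval is shifted by the same amount. We also increase $m_1$ by $\max(Jv-u,0)+\max(Jv-w,0)$. A protocol for the padded problem solves the original one. Padding replaces $u$ and $w$ by $\max(u,Jv)$ and $\max(w,Jv)$, and leaves $v$ and $\psi(Jv)$ unchanged. Keeping the same names for the new parameters, we have
\begin{equation}\label{eq_pad}
u,w\geq Jv,\qquad R=n+2-(J+1)v,\qquad m_1,m_2\geq R.
\end{equation}
The inequality $m_1\le m_2$ will not be used in the construction.

Let $\beta=m_2-Jv$. Since $Jv<R\le m_2\le n-R$, we have $1\le\beta\le v-2$. For $0\le i\le J$, define the \textit{cells} of nodes $1$ and $2$ respectively by
\begin{equation}\label{eq_cells}
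A_i=a-iv+[0,v-1-\beta],\qquad A_i'=iv+[0,\beta].
\end{equation}
The cells of each node are pairwise disjoint. They lie within its alphabet, because
\[
a-Jv\geq0,\qquad a+v-1-\beta=m_1-w+Jv\le m_1,\qquad Jv+\beta=m_2.
\]
Moreover $A_i+A_j'$ is the translate of $[a,b]$ by $(j-i)v$. Hence
\begin{equation}\label{eq_key}
\text{if } X_1\in A_i \text{ and } X_2\in A_j', \text{ then } f(X_1+X_2)=1 \text{ exactly when } i=j.
\end{equation}
Call a letter of a node \textit{exposed} if it lies in none of the cells of that node. By (\ref{eq_pad}), the number of exposed letters at the two nodes together is
\[
n+2-(J+1)(v+1)=R-J-1.
\]
The protocol is as follows.
\begin{enumerate}
\item Node $1$ sends $X_1$ if it is exposed, and a blank otherwise.
\item If node $2$ received $X_1$, it returns the function value. If it received a blank, it sends $X_2$ when $X_2$ is exposed, and the name of its cell otherwise.
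\item If node $1$ began with a blank, it now knows the function value, by (\ref{eq_key}) if necessary, and sends it. Otherwise it sends a blank.
\end{enumerate}
Each exposed letter accounts for at most two transcripts, and so does each cell of node $2$. The total is at most $2(R-J-1)+2(J+1)=2R$. Lemma \ref{lem_code} with $t_e=3$ gives the required strategy.

\noindent\textbf{Proof of lower bound:} We return to the unpadded parameters. Let $m=\min(m_1,R-1)$. We show that $H_m(f-\epsilon)$ has independent rows for $\epsilon\in\{0,1\}$. Lemma \ref{lem_hankel} then gives $N_f(m_1)\geq2m+2$. The reverse inequality follows from achievability and Lemma \ref{lem_rank}.

Suppose that $c$ is a nonzero left null vector, and put $c_x=0$ for $x\notin[0,m]$. Then
\begin{equation}\label{eq_null}
\sum_{x=a-y}^{b-y}c_x=\epsilon\sum_xc_x\qquad\text{for }0\le y\le n-m.
\end{equation}
Subtracting consecutive equations gives $c_x=c_{x+v}$ for $a-n+m\le x\le a-1$. So within the interval $W=[a-n+m,b]$, the value $c_x$ depends only on $x$ modulo $v$. Since $u,w\le\lceil n/2\rceil\le n-m$, this interval contains $[0,m]$.

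Consider a residue class on which $c$ does not vanish. Its points in $W$ are $x_0,x_0+v,\ldots,x_0+jv$ for some $j\geq0$, and they all lie in $[0,m]$. The neighbouring points $x_0-v$ and $x_0+(j+1)v$ lie outside $W$, which gives $m\geq x_0+w$ and $x_0\geq u-jv$ respectively. Therefore
\begin{equation}\label{eq_chain}
m\ \geq\ x_0+\max(w,jv)\ \geq\ \max(u-jv,0)+\max(w,jv)\ =\ \psi(jv).
\end{equation}
As $\psi(0)=n+1-v\geq(n+1)/2>m$, we must have $j\geq1$. Then $\psi(jv)\geq R-1\geq m$, so (\ref{eq_chain}) holds with equality throughout. In particular, $j$ determines $x_0$.

Two different classes of this kind would thus have parameters $j<j'$, and we would get
\[
2m=\psi(jv)+\psi(j'v)\geq(u+w-jv)+j'v\geq n+1,
\]
which is false. So $c$ equals a constant $\gamma\neq0$ on the $j+1$ points of a single class, and vanishes elsewhere. Exactly one of these points lies in $[a,b]$. Equation (\ref{eq_null}) with $y=0$ now reads $\gamma=\epsilon(j+1)\gamma$. This is impossible for $\epsilon\in\{0,1\}$ and $j\geq1$. $\Box$

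For a threshold $\theta$ we have $\mu=\min(\theta,n-\theta+1)\le\lambda<R$, and we recover (\ref{eq_old}). For $1\le a\le b\le n/2$ we have $\mu=b+1$ and $2R\geq n+2$, so $N_f(m_1)=\min(2m_1+2,2b+3)$. In this range, the upper bound of \cite[Theorem 2]{KK} is therefore the true value.

For other intervals a single round can be strictly worse. Take $u=v=w$ odd and at least $3$, with $m_1=m_2=(3v-1)/2$. Theorem \ref{thm_interval} gives $C(f)=\log(2v+2)$. Every row of $H_{m_1}(f)$ contains a change of value, whose position and direction identify the row. In a single-round strategy, the first message must therefore reveal the whole block of its sender, and the reply must distinguish $2^B$ function blocks. This costs at least $\log(3v+1)$ bits per instance.

\subsection{Strategies for general symmetric functions}
An \textit{alternation} of $f$ is a point $s\in[0,n-1]$ with $f(s)\neq f(s+1)$. Up to complementation, the nonconstant functions with at most two alternations are exactly the sum-interval functions. When there are few alternations, the separation protocol remains close to optimal.

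\begin{lemma}\label{lem_alt}
If $f$ has $k\geq2$ alternations, the separation protocol has at most $kN_f(m_1)$ transcripts.
\end{lemma}
\textbf{Proof:} Write $m=m_1$. Let $\Delta$ be the matrix whose $m$ rows are the differences of consecutive rows of $H_m(f)$, and let $\rho$ be its rank. These rows lie in the row spaces of both $H_m(f)$ and $H_m(1-f)$, so $2\rho\le N_f(m)$.

Column $y$ of $\Delta$ has one nonzero entry for each alternation in $[y,y+m-1]$. This count is positive for some $y$, and it changes by at most one from a column to the next. It cannot equal $k$ for both $y=0$ and $y=n-m$, since those two intervals are disjoint. Hence some column has between $1$ and $k-1$ nonzero entries. Extend it to a basis of the column space consisting of columns of $\Delta$. Each nonzero row of $\Delta$ is nonzero in some basis column, so there are at most $k\rho-1$ such rows. Thus $H_m(f)$ has at most $k\rho$ distinct rows, and there are at most $2k\rho$ transcripts. $\Box$

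To treat all functions we proceed in two stages. We first extract periodic structure from low rank, and then exploit it by asking for residues of the sum.

\begin{lemma}[Periodicity]\label{lem_period}
Let $r=r_1$, and suppose that $n\geq4r^2$. Then $f$ agrees on $[r,n-r]$ with a function $g:\mathbb Z\to\{0,1\}$ which is a finite sum of real periodic functions, each of period at most $2r^2$.
\end{lemma}
\textbf{Proof:} By Lemma \ref{lem_hankel}, the $r+1$ rows of $H_r(f)$ are dependent. So there are indices $0\le i\le j\le r$ and coefficients with $c_ic_j\neq0$ such that
\[
\sum_{x=i}^jc_xf(x+y)=0\qquad\text{for }0\le y\le n-r.
\]
This recurrence has order at most $r$, and it can be solved both forwards and backwards. Let $g:\mathbb Z\to\mathbb R$ be the solution which agrees with $f$ on $[i,n-r+j]\supseteq[r,n-r]$. If $i=j$, this means $g=0$. The translates of $g$ span a complex vector space $U$ of dimension at most $r$.

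We claim that $g$ is Boolean everywhere. The translates of $g^2-g$ lie in the span of a basis of $U$ and the products of pairs of basis elements. So they span a space of dimension at most $r+r(r+1)/2\le2r^2$. The shift is an invertible linear map of this space. By the Cayley--Hamilton theorem, $g^2-g$ satisfies a recurrence of order at most $2r^2$ which can be solved in both directions. It vanishes on the $n-2r+1\geq2r^2$ consecutive points of $[r,n-r]$, and hence everywhere.

Since $g$ is Boolean, two of its windows of length $r$ coincide. Its recurrence then shows that $g$ has some period $q$. We expand
\[
g(s)=\sum_{\zeta^q=1}\hat g(\zeta)\zeta^s,\qquad\hat g(\zeta)=\frac1q\sum_{t=0}^{q-1}g(t)\zeta^{-t}.
\]
Each term $\hat g(\zeta)\zeta^s=q^{-1}\sum_tg(s+t)\zeta^{-t}$ belongs to $U$, and distinct characters are linearly independent. So at most $r$ coefficients are nonzero.

Now $\hat g(\zeta)$ is a fixed polynomial in $\zeta^{-1}$ with rational coefficients. Cyclotomic polynomials are irreducible over $\mathbb Q$, so it vanishes either at all roots of unity of a given order $d$, or at none. Every order $d$ which occurs thus satisfies $\varphi(d)\le r$, where $\varphi$ is Euler's function. We have $\varphi(p^\ell)^2\geq p^\ell$ for every prime power other than $2$, whence $d\le2\varphi(d)^2\le2r^2$. Taking real parts in the expansion completes the proof. $\Box$

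The period of $g$ itself is a common multiple of these short periods, and it may be far too large to send. The next lemma avoids it. The proof follows the maximal monomial argument of \cite{Mid}, and uses this result of Nisan and Szegedy \cite{NS}: if $h:\{0,1\}^Q\to\{0,1\}$ is a real polynomial of degree at most $t$, and its value at every unit vector differs from its value at the origin, then $Q\le2t^2$.

\begin{lemma}[Residue questions]\label{lem_query}
Let $D\geq2$, and let $g:\mathbb Z\to\{0,1\}$ be a finite sum of real periodic functions with periods at most $D$. Then $g(s)$ can be determined by asking adaptively for $s\bmod d$, for at most $2(\log D)^2$ moduli $d\le D$.
\end{lemma}
\textbf{Proof:} Let $I$ be the set of prime powers in $[2,D]$. For $\iota=p^\ell\in I$, define the digit $z_\iota=\lfloor s/p^{\ell-1}\rfloor\bmod p$. By the Chinese remainder theorem, every combination of digits occurs for some $s\in\mathbb Z$. For $d\le D$, let $I_d$ consist of the members of $I$ which divide $d$. Then $|I_d|\le\log D$, and knowing $s\bmod d$ is the same as knowing the digits in $I_d$. We can therefore write $g(s)=G(z)$, where $G=\sum_{d\le D}G_d$ is Boolean on the whole product of the digit sets, and $G_d$ depends only on the digits in $I_d$.

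Every real function of a set of digits has a unique expansion in the monomials $\prod_{\iota\in M}\mathbf 1[z_\iota=\sigma_\iota]$ with all $\sigma_\iota\neq0$. We call $M$ the support of the monomial. At each step, we substitute the known digits into $G$ and expand the result. Every support which occurs is contained in some $I_d$, since this holds for each summand $G_d$. If the result is constant, we stop. Otherwise we choose, by a fixed rule, a support $M\neq\emptyset$ which is maximal under inclusion and a modulus $d$ with $M\subseteq I_d$. We then ask for $s\bmod d$.

Let $z$ be the true digit vector, and let $M_1,\ldots,M_Q$ be the supports chosen. They are disjoint, since the digits of $M_j$ are unknown before question $j$ and known after it. In the expansion at step $j$, fix all digits outside $M_j$ to their true values. By maximality, the coefficients of the monomials with support $M_j$ do not change, so the resulting function is nonconstant. Thus some alteration of $z$ within $M_j$ changes the value of $G$. Fix one such alteration for each $j$.

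For $\xi\in\{0,1\}^Q$, let $h(\xi)$ be the value of $G$ after applying to $z$ the alterations with $\xi_j=1$. Each $I_d$ meets at most $\log D$ of the disjoint sets $M_j$. So $h$ is a sum of functions of at most $\log D$ variables, and has degree at most $\log D$. Its value at each unit vector differs from $h(0)$. Hence $Q\le2(\log D)^2$. $\Box$

\begin{theorem}\label{thm_logrank}
For every nonconstant $f$ and every $B\geq1$, there is a strategy $S_B^*$ with
\[
C(f,S_B^*,B)\le32B\,(\log N_f(m_1))^3.
\]
In particular, a Boolean Hankel or Toeplitz matrix of real rank $\rho$ has deterministic communication complexity at most $32(\log(2\rho+1))^3$.
\end{theorem}
\textbf{Proof:} Let $L=\log N_f(m_1)\geq1$ and $r=\min(r_0,r_1)$. Complementing $f$ if necessary, we assume that $r=r_1$. If $m_1\geq r$, then $L\geq\log(2r)$. There are three cases.

\noindent\textbf{(a)} If $m_1<r$, then $N_f(m_1)=2m_1+2$, and the plain protocol gives $\lceil BL\rceil$ bits.

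\noindent\textbf{(b)} If $m_1\geq r$ and $n<4r^2$, then $2m_1+2\le4r^2+1\le(2r)^3$. The plain protocol gives at most $\lceil3BL\rceil$ bits.

\noindent\textbf{(c)} If $m_1\geq r$ and $n\geq4r^2$, we treat the instances one at a time. Let $s=X_1+X_2$ and $D=2r^2$. The nodes first find $\min(s,r)$ and $\min(n-s,r)$. If either is below $r$, they know $s$. Otherwise $s\in[r,n-r]$, and they find $f(s)$ by Lemmas \ref{lem_period} and \ref{lem_query}.

To settle one of these questions, node $1$ sends $\min(X_1,r)$, $\min(m_1-X_1,r)$ or $X_1\bmod d$, and node $2$ returns the answer. Each of the two symbols has at most $D$ values. Since $\log D\le2L-1$, each takes at most $2L$ bits, and there are at most $2+2(2L-1)^2\le8L^2$ questions. The total is at most $32L^3$ bits per instance.

For the last assertion, take $B=1$. Up to transposition, every nonconstant Boolean Hankel matrix is some $H_{m_1}(f)$, and then $N_f(m_1)\le2\rho+1$ by Lemma \ref{lem_hankel}. Constant matrices, and those with one row or column, need at most one bit. Reversing the order of the rows turns a Toeplitz matrix into a Hankel matrix. $\Box$

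\subsection{Limits of the rank bound}
The rank bound is exact for all nonconstant functions with at most two alternations. This does not extend to three alternations, and in general the bound is not even correct up to a constant factor.

\begin{theorem}\label{thm_limits}
(a) There is a two node problem in which $f$ has three alternations, $N_f(m_1)=6$ and $C(f)=\log8$.

(b) There is a sequence of two node problems with $N_f(m_1)\to\infty$ and $C(f)\geq(\log N_f(m_1))^{2-o(1)}$.
\end{theorem}
\textbf{Proof of (a):} Let $m_1=m_2=3$, and let $f(s)=1$ exactly when $s\equiv2,3\pmod4$. The rows of $H_3(f)$ are $0011$, $0110$, $1100$ and $1001$. This matrix and its complement both have rank $3$. Consider the eight positions with $x+y\equiv1,2\pmod4$. If two of them have the same residue $\sigma$, the other two corners of their rectangle have residues $\sigma\pm\delta$ with $\delta\not\equiv0$, and at least one of these corners has the opposite function value. So no two of the eight lie in a constant rectangle. The $8^B$ pairs of blocks formed from these positions must then produce different bit strings, which gives $C(f)\geq\log8$. The plain protocol attains this.

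\noindent\textbf{Proof of (b):} We use two published results, in the form given in \cite[Theorems 6 and 7]{GKY}.
\begin{itemize}
\item For every $d$ there is a function $F:\{0,1\}^h\to\{0,1\}$, with $h\le d^{O(1)}$, which has a DNF of width at most $d$ with mutually exclusive terms, while its least CNF width $\omega$ is at least $d^2/(\log d)^{O(1)}$ \cite{BBGJK}.
\item For every $h$ there is a function $G:[0,K-1]^2\to\{0,1\}$, with $\log K=\Theta(\log h)$, with the following property. If $F$ has least CNF width $\omega$, then covering the zeros of the matrix $M=\big(F(G(x_1,y_1),\ldots,G(x_h,y_h))\big)_{x,y}$ by all-zero rectangles requires $2^{\Omega(\omega\log K)}$ rectangles \cite{Goos,GLMWZ}.
\end{itemize}
Take these $F$, $G$ and $M$. Let $p_1<\cdots<p_h$ be the first $h$ primes above $K^2$, so that $p_h\le d^{O(1)}$. Define $g_i(s)=G(x,y)$ if $s\equiv x+Ky\pmod{p_i}$ with $x,y\in[0,K-1]$, and $g_i(s)=0$ on the remaining residues. Put
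\[
f(s)=F(g_1(s),\ldots,g_h(s)),\qquad m_1=m_2=p_1\cdots p_h-1.
\]
Choosing $X_1\equiv x_i$ and $X_2\equiv Ky_i\pmod{p_i}$ for all $i$ exhibits $M$ as a submatrix of $H_{m_1}(f)$.

The function $F$ is the sum of its DNF terms. So $F$ and $1-F$ are multilinear polynomials of degree at most $d$, each with at most $(h+1)^d$ monomials. A monomial of degree at most $d$ in the $g_i$ has period at most $p_h^d$, which bounds the rank of its Hankel matrix. Hence $\log N_f(m_1)=O(d\log d)$.

Now suppose that a strategy uses at most $cB$ bits, and let $Z$ be a nonempty set of zeros of $M$. Some bit string is produced by at least $2^{-cB}|Z|^B$ of the inputs in $Z^B$. The projections $P_1,\ldots,P_B$ of its rectangle onto the individual instances are all-zero rectangles, and $\prod_j|P_j\cap Z|\geq2^{-cB}|Z|^B$. So one of them contains a fraction at least $2^{-c}$ of $Z$. Choosing rectangles greedily, we cover the at most $K^{2h}$ zeros of $M$ with at most $1+2^{c+1}h\ln K$ rectangles. It follows that $C(f)\geq d^{2-o(1)}$. Theorem \ref{thm_logrank} then forces $N_f(m_1)\to\infty$, and the claim follows. $\Box$

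\section{Computing symmetric Boolean functions on tree networks}\label{sec_trees}
We now return to a tree $T$ with node weights $m_i$. Boolean measurements are the case $m_i=1$, so non-binary alphabets need no separate treatment. A bit sent by a node may depend on its block and on all bits it has received. Silence and timing convey no information: the bits already sent on an edge determine whether that edge is finished and, if it is not, which endpoint sends next. Thus, as in \cite{KK}, merging the nodes on each side of an edge produces a two node strategy. We write $C_e(f,S_B,B)$ for the worst-case number of bits on edge $e$.

\begin{theorem}\label{thm_tree_exact}
For every tree, every nonconstant $f$, every strategy $S_B$ and every edge $e$,
\[
C_e(f,S_B,B)\geq B\log N_f(m_e).
\]
If $f$ is a sum-interval function, or has a dominant run, then for every $B$ there is one strategy $S_B^*$ such that on all edges
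\[
C_e(f,S_B^*,B)\le\lceil B\log N_f(m_e)\rceil+1.
\]
The additive $1$ can be dropped, except on edges with $m_e\geq R$ for a sum-interval function. The optimal number of bits per instance on edge $e$ is therefore
\[
\log\min(2m_e+2,\ 2\mu+1,\ 2R)
\]
for every sum-interval function, and $\log\min(2m_e+2,2\mu+1)$ for every function with a dominant run.
\end{theorem}
\textbf{Proof of achievability:} Choose a root whose removal leaves only components of weight at most $n/2$. To find one, start anywhere and keep stepping into a component of weight above $n/2$. This walk never turns back, so it stops. The subtree below an edge $e$ now has weight $m_e$.

For any $\tau$, the root and the edges with $m_e\geq\tau$ form a subtree $T_\tau$. On the edges outside $T_\tau$ we can run the plain protocol, sending exact subtree sums upwards at the start and the function value downwards at the end. Such an edge has at most $2m_e+2$ transcripts. Between these two phases, each node of $T_\tau$ acts as a single node holding the sum and the weight of itself and the outside subtrees attached to it. We call this \textit{reducing to} $T_\tau$. It does not change the weights of the two sides of an edge of $T_\tau$.

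\noindent\textbf{(a)} Suppose that $f$ has a dominant run. We run the separation protocol on all edges of $T$, as in \cite{KK,KK2}. Call two sums below $e$ equivalent if they index equal rows of $H_{m_e}(f)$. Each node other than the root sends the class of its subtree sum to its parent. To find this class, it adds its own measurement to one representative of each class received. This is correct because replacing the sum of one child by an equivalent sum never changes $f$, whatever the other measurements are, and the replacements can be made one child at a time. The root finds the function value in the same way, and the value is passed down. By Theorem \ref{thm_run}, edge $e$ has at most $N_f(m_e)$ transcripts, and Lemma \ref{lem_code} applies.

\noindent\textbf{(b)} Suppose that $f$ is a sum-interval function without a dominant run, so that $N_f(m_e)=2\min(m_e+1,R)$. We reduce to $T_R$. The edges outside $T_R$ have at most $2m_e+2=N_f(m_e)$ transcripts. If $T_R$ is a single node, we are done. Both sides of an edge of $T_R$ have weight at least $R$, and $3R>3\lambda\geq n+1$. So no node meets three edges of $T_R$, which is therefore a path.

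Number the nodes of this path $1,\ldots,h$ from left to right, with measurements $X_j\in[0,m_j]$ after the reduction. Fix $J$ and pad at node $1$, as in the proof of Theorem \ref{thm_interval}. Then (\ref{eq_pad}) holds for the two node problem of every edge of the path. For the edge $(j,j+1)$, put
\[
Y_j=X_1+\cdots+X_j,\qquad Y_j'=X_{j+1}+\cdots+X_h,\qquad\beta_j=m_{j+1}+\cdots+m_h-Jv,
\]
and let $A_i(j)$ and $A_i'(j)$ be the cells (\ref{eq_cells}) with $\beta=\beta_j$.

We wish to run the three-message protocol on all these edges together. The difficulty is that a node which has received only a blank or a cell name does not know the sum that it must describe next. However, for $1<j<h$ we have $0\le X_j\le m_j=\beta_{j-1}-\beta_j$, and so
\begin{equation}\label{eq_hered}
Y_{j-1}\in A_i(j-1)\ \Rightarrow\ Y_j\in A_i(j),\qquad Y_j'\in A_i'(j)\ \Rightarrow\ Y_{j-1}'\in A_i'(j-1).
\end{equation}
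Thus a sum which has entered a cell stays in the corresponding cell as it travels. We make three sweeps.
\begin{enumerate}
\item From left to right, node $j$ sends $Y_j$ if it is exposed, and a blank otherwise. A node which has received $Y_{j-1}$ can compute $Y_j$. By (\ref{eq_hered}), a node which has received a blank simply forwards it. Let $c$ be the first node to send a blank, or $c=h$ if there is none. Node $c$ knows $X_1+\cdots+X_c$.
\item From right to left, each node $j>c$ sends $Y_{j-1}'$ if it is exposed, and the name of its cell otherwise. By (\ref{eq_hered}), a node which has received a cell name simply forwards it. Node $c$ now knows the whole sum, or else it can apply (\ref{eq_key}) to the edge $(c,c+1)$. Either way it knows the function value, which is passed on to the nodes on its left.
\item From left to right, the edges to the left of node $c$ carry blanks, and those to its right carry the function value.
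\end{enumerate}
Each edge $(j,j+1)$ carries exactly the transcript of the two node protocol on the inputs $(Y_j,Y_j')$. It therefore has at most $2R=N_f(m_e)$ transcripts, where $m_e$ refers to the unpadded problem. Lemma \ref{lem_code} gives the stated number of bits on every edge.

\noindent\textbf{Proof of lower bound:} Fix $e$. On each side of $e$, fix for every possible sum one assignment of measurements with that sum. Two nodes holding blocks of sums can then simulate the two sides, and they exchange only the bits sent on $e$. Lemma \ref{lem_rank} applies with $m_1=m_e$. $\Box$

For general functions we compare with the same lower bound.

\begin{theorem}\label{thm_tree_general}
Consider any tree, any nonconstant $f$ and any $B\geq1$, and let $r=\min(r_0,r_1)$.

(a) There is one strategy $S_B^*$ such that on all edges
\[
C_e(f,S_B^*,B)\le32B\,(\log N_f(m_e))^3.
\]
On every edge with $m_e<r$, this strategy is optimal and uses $\lceil B\log(2m_e+2)\rceil$ bits in the worst case.

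(b) If $f$ has $k\geq2$ alternations, there is one strategy $S_B^{**}$ such that on all edges
\[
C_e(f,S_B^{**},B)\le\lceil B(\log N_f(m_e)+\log k)\rceil.
\]
\end{theorem}
\textbf{Proof:} (a) We may assume that $r=r_1$, and we reduce to $T_r$. An edge outside $T_r$ has $N_f(m_e)=2m_e+2$, so the coded plain protocol meets the lower bound there. If $n<4r^2$, we use the plain protocol inside $T_r$ as well, and case (b) of the proof of Theorem \ref{thm_logrank} bounds the cost.

If $n\geq4r^2$, the nodes of $T_r$ ask the questions of case (c) of that proof. Each question concerns a sum of the $X_i$ or of the $m_i-X_i$, either truncated at $r$ or reduced modulo $d$. A node obtains this quantity for its subtree from its own measurement and the corresponding quantities of its children. The root then sends the answer down $T_r$, so that all nodes of $T_r$ know the next question. Each edge of $T_r$ carries two symbols per question, each with at most $2r^2$ values. It also satisfies $N_f(m_e)\geq2r$. The count made for two nodes therefore holds on every such edge.

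(b) The procedure in case (a) of the proof of Theorem \ref{thm_tree_exact} is correct for every $f$. Lemma \ref{lem_alt} bounds its transcripts on each edge, and Lemma \ref{lem_code} completes the proof. $\Box$

\subsection{Typical functions}
For most functions, the exact part of Theorem \ref{thm_tree_general}(a) covers all edges except those that split the weight almost evenly. Choose $f$ uniformly from all Boolean functions on $[0,n]$, and fix $m\le n/2$. If $H_m(f)$ has dependent rows over the reals, then all its maximal minors vanish, so it has dependent rows modulo $2$. A fixed nonzero vector in $\mathbb F_2^{m+1}$ is a left null vector with probability $2^{-(n-m+1)}$, because its shifts impose $n-m+1$ independent linear conditions on $f$. A union bound over these vectors, and over $f$ and $1-f$, gives
\[
\Pr(r\le m)\le2^{2m-n+1}.
\]
Let $j$ be an integer with $1\le j\le n/2$. For all but a fraction $2\cdot4^{-j}$ of the functions, the optimal rate is thus exactly $\log(2m_e+2)$ on every edge with $m_e\le n/2-j$, in every tree of total weight $n$.

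\section{Concluding Remarks}
We have shown that the threshold formula of \cite{KK} is one case of a rank formula. The rank formula gives the optimal rate simultaneously on all links of a tree, for every sum-interval function and for every function with a dominant run. For intervals, the optimal scheme may need a third sweep along a central path of the tree. For an arbitrary symmetric Boolean function, the same formula determines the rate of each link up to a cubic polynomial.

Several questions remain. We have no exact formula covering all functions with three alternations, where the rank bound can already fail. The best exponent in Theorem \ref{thm_logrank} lies between $2$ and $3$. We also do not know whether the true two node optima can be attained on all edges at once for every symmetric function. Finally, our results concern trees, and they do not close the gap left in \cite{KK} for graphs with cycles.

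\begin{thebibliography}{99}
\bibitem{KK} H. Kowshik and P. R. Kumar, ``Optimal computation of symmetric Boolean functions in tree networks,'' arXiv:1004.5570, 2010.
\bibitem{GK} A. Giridhar and P. R. Kumar, ``Computing and communicating functions over sensor networks,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 23, 2005.
\bibitem{KK2} H. Kowshik and P. R. Kumar, ``Optimal function computation in directed and undirected graphs,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, 2012; arXiv:1105.0240.
\bibitem{AC} R. Ahlswede and N. Cai, ``On communication complexity of vector-valued functions,'' \textit{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{MS} K. Mehlhorn and E. M. Schmidt, ``Las Vegas is better than determinism in VLSI and distributed computing,'' in \textit{Proc. STOC}, 1982.
\bibitem{Tamm} U. Tamm, ``Multiparty communication complexity of vector-valued and sum-type functions,'' in \textit{Information Theory, Combinatorics, and Search Theory}, Springer, 2013.
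\bibitem{HR} G. Heinig and K. Rost, \textit{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.
\bibitem{AJL} J. Arpe, A. Jakoby and M. Li\'skiewicz, ``One-way communication complexity of symmetric Boolean functions,'' ECCC Report TR03-083, 2003.
\bibitem{LS} L. Lov\'asz and M. Saks, ``Lattices, M\"obius functions and communication complexity,'' in \textit{Proc. FOCS}, 1988.
\bibitem{Lovett} S. Lovett, ``Communication is bounded by root of rank,'' \textit{J. ACM}, vol. 63, 2016.
\bibitem{ST} B. Sudakov and I. Tomon, ``Matrix discrepancy and the log-rank conjecture,'' arXiv:2311.18524, 2023.
\bibitem{ZS} Y. Shi and Z. Zhang, ``Communication complexities of symmetric XOR functions,'' arXiv:0808.1762, 2008.
\bibitem{KLMY} A. Knop, S. Lovett, S. McGuire and W. Yuan, ``Log-rank and lifting for AND-functions,'' in \textit{Proc. STOC}, 2021; arXiv:2010.08994.
\bibitem{Mid} G. Midrij\=anis, ``Exact quantum query complexity for total Boolean functions,'' arXiv:quant-ph/0403168, 2004.
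\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \textit{Computational Complexity}, vol. 4, pp. 301--313, 1994.
\bibitem{PS} M. Parnas and A. Shraibman, ``A study of the binary and Boolean rank of matrices with small constant real rank,'' arXiv:2507.05824, 2025.
\bibitem{BBGJK} K. Balodis, S. Ben-David, M. G\"o\"os, S. Jain and R. Kothari, ``Unambiguous DNFs and Alon--Saks--Seymour,'' in \textit{Proc. FOCS}, 2021.
\bibitem{KKN} M. Karchmer, E. Kushilevitz and N. Nisan, ``Fractional covers and communication complexity,'' \textit{SIAM J. Discrete Math.}, vol. 8, 1995.
\bibitem{KN} E. Kushilevitz and N. Nisan, \textit{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{GKY} M. G\"o\"os, S. Kiefer and W. Yuan, ``Lower bounds for unambiguous automata via communication complexity,'' in \textit{Proc. ICALP}, 2022; arXiv:2109.09155.
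\bibitem{Goos} M. G\"o\"os, ``Lower bounds for clique vs.\ independent set,'' in \textit{Proc. FOCS}, 2015.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \textit{SIAM J. Comput.}, vol. 45, 2016.
\end{thebibliography}
\end{document}
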